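# How often can a random measurement be reused for quantum state certification?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Certifying a $d$-dimensional state to trace distance $\varepsilon$ with unentangled measurements takes $\Theta(d^{3/2}/\varepsilon^2)$ copies if the measurements are freshly randomized. Liu and Acharya showed that it takes $\Theta(d^2/\varepsilon^2)$ copies if they are fixed. We study measurements that are drawn once, kept secret, and used for $T$ tests, where each tested state may depend on the earlier verdicts. All lower bounds are for sufficiently small $\varepsilon$.

For memoryless testers that accept every state within Hilbert–Schmidt distance $\theta\varepsilon/\sqrt d$ of the target, with $\theta\le1/2$ constant, the copy complexity per test is
$$\tilde\Theta\big(\min\{d^2,\ d^{3/2}+dT^{1/4}\}/\varepsilon^2\big).$$
For arbitrary testers, with unlimited classical memory and no tolerance requirement, $\Omega(\min\{d^2,d^{3/4}T^{1/4}\}/\varepsilon^2)$ copies are necessary. Thus the lower bound for fixed measurements extends to all secret random measurements after $d^5$ uses. We also determine, up to constants, the cost of one test when a bounded amount of information about the measurements is leaked.

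## 1 Introduction

In quantum state certification we receive $n$ copies of an unknown state $\rho\in\mathbb C^{d\times d}$ and must decide whether $\rho=\rho_0$ or $\|\rho-\rho_0\|_1>\varepsilon$, for a known state $\rho_0$. The case $\rho_0=\rho_{\rm mm}:=\mathbb I/d$ is *mixedness testing*. We consider non-adaptive measurements on one copy at a time. When many states are to be tested, there are three ways to proceed.

1. **Fresh measurements.** New random measurements are drawn for each test, so the apparatus must be reconfigured every time.
2. **Fixed measurements.** One public set of measurements serves for all tests. Nature, who supplies the states, can tailor them to this set.
3. **Reused random measurements.** The measurements are drawn once and kept secret. Nature learns only the verdicts.

The third option could combine the low copy complexity of the first with the convenience of the second. However, each verdict reveals something about the measurements. We ask how much this option can improve on the bound for fixed measurements.

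### 1.1 Prior works

With fresh measurements the copy complexity is $\Theta(d^{3/2}/\varepsilon^2)$ [BCL20, CLO22], and adaptivity does not lower it [CHLL22]. With fixed measurements, Yu [Yu21] gave an $O(d^2/\varepsilon^2)$ algorithm and Liu and Acharya [LA24a] proved the matching lower bound. They present the gap as the price of reusability.

Later work treats measurements with few outcomes [LA24b], joint measurements on several copies [WC26], quantum communication constraints [DSW26], and Pauli measurements [ADLY26]. In all these lower bounds, nature knows either everything or nothing about the measurements that were drawn. We know of no earlier analysis of the third option.

### 1.2 New results

Formal definitions are in Section 2.1. A scheme is *$T$-reusable* if each of its first $T$ verdicts is wrong with probability at most $1/3$, whatever nature does. It is *memoryless* if the same decision rule is applied in every test. It is *$\theta$-tolerant* if it must also accept whenever $\|\rho-\rho_0\|_{\rm HS}\le\theta\varepsilon/\sqrt d$. The tester of [Yu21, LA24a] can be made tolerant at constant cost (Section 6.1).

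Throughout, $d$ is at least a universal constant and $\varepsilon\le1$. The lower bounds are for mixedness testing, and the upper bounds hold for every $\rho_0$.

**Theorem 1.** Fix $\theta\in(0,1/2]$. For $\varepsilon\le\varepsilon_0(\theta)$ and every $T\ge1$, a memoryless, $\theta$-tolerant, $T$-reusable scheme needs
$$n=\Omega_\theta\big(\min\{d^2,\ d^{3/2}+dT^{1/4}\}/\varepsilon^2\big)$$
copies per test. Such a scheme exists with $n=O\big(\min\{d^2,\ (d^{3/2}+dT^{1/4})\log^5(dT)\}/\varepsilon^2\big)$.

For these testers, the first $d^2$ uses are free up to logarithmic factors, and after $d^4$ uses secret randomness gains only a constant factor. The first of these thresholds does not depend on tolerance.

**Theorem 2.** There is a constant $c>0$ such that the following holds. Let $B\ge1$, $\varepsilon\le c/\log^3(eB)$ and $B\log^6(eB)\le c\sqrt d$. A memoryless $T$-reusable scheme with $n\le Bd^{3/2}/\varepsilon^2$ has $T=O(d^2B^5\log^{34}(eB))$.

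A tester with memory can study nature's past states and change its decision rule in response. The advantage of randomness still disappears after polynomially many uses.

**Theorem 3.** For $\varepsilon$ below a universal constant, every $T$-reusable scheme, even with unlimited classical memory, needs $n=\Omega(\min\{d^2,\ d^{3/4}T^{1/4}\}/\varepsilon^2)$.

A fixed scheme is $T$-reusable for every $T$, so Theorem 3 contains the main lower bound of [LA24a]. Finally, we consider one test in which the state may depend on the measurements in any way, subject to a bound on mutual information.

**Theorem 4.** For $\varepsilon$ below a universal constant and $L\ge0$, the copy complexity of certification with $L$ nats of leakage is $\Theta(d\sqrt{\min\{d+L,\ d^2\}}/\varepsilon^2)$.

| Setting | Lower bound on $n\varepsilon^2$ | Upper bound on $n\varepsilon^2$ |
|---|---|---|
| Fresh | $d^{3/2}$ [BCL20] | $d^{3/2}$ [BCL20, CLO22] |
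| Fixed | $d^2$ [LA24a] | $d^2$ [Yu21] |
| $T$ uses, memoryless and tolerant | $d^{3/2}+dT^{1/4}$ | $d^{3/2}+dT^{1/4}$ |
| $T$ uses, memoryless, $\varepsilon\le c/\log^3d$ | $d^{3/2}+d^{11/10}T^{1/5}$ | $d^{3/2}+dT^{1/4}$ |
| $T$ uses, any tester | $d^{3/2}+d^{3/4}T^{1/4}$ | $d^{3/2}+dT^{1/4}$ |
| $L$ nats leaked | $d\sqrt{d+L}$ | $d\sqrt{d+L}$ |

*Table 1. Each entry is capped at $d^2$, and logarithmic factors are omitted. The last four rows are new. The fourth and fifth rows have polynomial gaps, which we leave open.*

### 1.3 Our techniques

**From the Lüders channel to curvature.** Liu and Acharya hide a perturbation in the lower half of the spectrum of the average Lüders channel. In our setting nature does not know this subspace. We turn their spectral bound into a pointwise statement: the acceptance probability of any decision rule has small Laplacian along that subspace.

**A walk through accepted states.** Against a memoryless tester, nature perturbs its current state at random, keeps mostly the accepted perturbations, averages them, and repeats. Small curvature on an unknown subspace forces the entropy of this walk to grow. The walk therefore moves far from $\rho_{\rm mm}$ while continuing to be accepted.

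**A short description of the measurement.** A Lüders channel has about $d^4$ parameters. However, it is built from vectors in $\mathbb C^d$, and the part that matters can be described with $O(\mu^2d)$ bits, where $\mu=n\varepsilon^2/d$. Against a tester with memory, we show that nature can either cause an error or learn $\Omega(\mu^{-2})$ bits of this description in each round.

### 1.4 Related works

**Adaptive attacks on sketches.** The closest classical problem is estimating Euclidean norms from a secret linear sketch. Hardt and Woodruff [HW13] gave a polynomial attack. Ahmadian, Cohen and Stemmer [ACS25] gave a quadratic attack on the optimal estimator, and Cohen and Stemmer [CS26] gave a universal quadratic attack. These results are stated in terms of the rank of the sketch. They do not apply directly here: a measurement can have full rank on traceless matrices, and the inputs must be states. Differentiating the response along Gaussian inputs follows [HW13] and is close in spirit to fingerprinting arguments [SU15].

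**Privacy and sampling.** Our upper bound protects the seed with differential privacy, following [DFH+15, BNS+16, HKM+20]. Our walk is an auxiliary-variable Gibbs sampler, and its analysis is inspired by that of the proximal sampler [LST21, CCSW22].

**Other quantum adversaries.** In [HLHP24] the state is fixed and the observables are chosen adaptively. In [ABCL25] an adversary corrupts measurement outcomes.

**Outline.** Section 2 gives definitions. Section 3 proves the curvature bound and the lower bound of Theorem 4. Sections 4 and 5 treat testers without and with memory. Section 6 proves the upper bounds.

## 2 Preliminaries

Logarithms are natural. The letters $c,C$ and the notation $O(\cdot)$ refer to universal constants. In particular, these do not depend on the parameter $K$ used below.

### 2.1 Problem setup

A scheme draws a seed $R$, which determines finite POVMs $\mathcal M_1,\dots,\mathcal M_n$. In round $t$, nature chooses $\rho_t$ using its own coins and the earlier verdicts. The tester measures $n$ copies of $\rho_t$ with these POVMs and announces YES or NO. Nature knows the scheme but not $R$.

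A general tester may use $R$, the round number, and all its past and present outcomes and coins. A *memoryless* tester applies one fixed function to $R$, the present outcomes and fresh coins.

A verdict is *wrong* if it is NO while $\rho_t=\rho_0$, or YES while $\|\rho_t-\rho_0\|_1>\varepsilon$. For a *$\theta$-tolerant* scheme, NO is also wrong when $\|\rho_t-\rho_0\|_{\rm HS}\le\theta\varepsilon/\sqrt d$. The scheme is *$T$-reusable* if, for every strategy of nature and every $t\le T$, verdict $t$ is wrong with probability at most $1/3$.

With *$L$ nats of leakage* there is one round. The error probability must be at most $1/3$ whenever $\rho$ is generated from $R$ by a channel with $I(R;\rho)\le L$.

The first round of any scheme is an ordinary randomized non-adaptive test. Hence, for mixedness testing with small $\varepsilon$, [BCL20] gives in all these models
$$n=\Omega(d^{3/2}/\varepsilon^2).\tag{1}$$

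### 2.2 The Lüders channel

Let $\mathbb H_0$ be the real space of traceless Hermitian matrices. It has dimension $D=d^2-1$, and $\|x\|$ denotes its Hilbert–Schmidt norm. In the lower bounds we write
$$\rho_x=\rho_{\rm mm}+\varepsilon x/\sqrt d,$$
and $\mu$ denotes any number with $\mu\ge n\varepsilon^2/d$.

Every POVM is a coarse-graining of a rank-one POVM. So for lower bounds we may take $\mathcal M_i=\{w_{iy}|\psi_{iy}\rangle\langle\psi_{iy}|\}_y$ with unit vectors $\psi_{iy}$ and weights $w_{iy}>0$. Define the operator $F=F(R)$ on $\mathbb H_0$ by
$$\langle x,Fx\rangle=\varepsilon^2\sum_{i,y}w_{iy}\langle\psi_{iy}|x|\psi_{iy}\rangle^2=n\varepsilon^2d\ \mathbb E_\psi\langle\psi|x|\psi\rangle^2,\tag{2}$$
where $\psi=\psi_{iy}$ with probability $w_{iy}/(nd)$. This is $n\varepsilon^2$ times the average Lüders channel of [LA24a], restricted to $\mathbb H_0$. Since $\langle\psi|x|\psi\rangle^2\le\langle\psi|x^2|\psi\rangle$ and $\mathbb E|\psi\rangle\langle\psi|=\mathbb I/d$,
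$$\operatorname{Tr}F\le\mu d^2,\qquad\|F\|_{\rm op}\le\mu d,\qquad\|F\|_{\rm HS}^2\le\mu^2d^3.\tag{3}$$

We write $F_V$ for the compression of $F$ to a subspace $V$. The *lower half* of a positive semidefinite operator $Z$ in dimension $N$ is the span of its $\lceil N/2\rceil$ lowest eigenvectors. The corresponding eigenvalues are at most $2\operatorname{Tr}Z/N$.

### 2.3 Gaussian vectors

Let $g$ be a standard Gaussian vector. For smooth $\phi$ with bounded derivatives and a differentiable family of covariances $\Sigma_s$,
$$\frac{d}{ds}\mathbb E\,\phi(y+\Sigma_s^{1/2}g)=\frac12\,\mathbb E\operatorname{Tr}\big[\dot\Sigma_s\nabla^2\phi(y+\Sigma_s^{1/2}g)\big].\tag{4}$$

Call a subspace $V\subseteq\mathbb H_0$ of dimension $N\ge d$ *flat* if a standard Gaussian $g\in V$ satisfies $\mathbb E\|g\|_{\rm op}\le C_0\sqrt{N/d}$. Here $C_0$ is a large universal constant. The space $\mathbb H_0$ is flat by the usual norm bound for the Gaussian unitary ensemble.

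## 3 A lower bound framework for hidden measurements

### 3.1 The Lüders channel controls curvature

**Lemma 5.** Let $V$ be flat of dimension $N$, let $A\ge1$, and let $\varepsilon\le1/(4A)$. There is a smooth function $\chi:V\to[0,1]$, depending only on $V$ and $A$, with the following properties.

1. $\chi(x)=1$ if $\sqrt d\|x\|_{\rm op}\le A/2$. On the support of $\chi$ we have $\sqrt d\|x\|_{\rm op}\le2A$, and hence $\|x\|\le2A$ and $\rho_x\succeq\mathbb I/(2d)$.
2. Fix the POVMs and any decision rule. Let $f(x)$ be the probability of YES on $\rho_x$, and put $a=\chi f$. For every $Q\succeq0$ on $V$, at every point,
$$|\operatorname{Tr}[Q\nabla^2a]|+\langle\nabla a,Q\nabla a\rangle\le C\Big(\|Q^{1/2}F_VQ^{1/2}\|_{\rm HS}+\frac{N\|Q\|_{\rm op}}{A^2}\Big).$$

*Proof.* Put $\tau=A/(2C_0\sqrt N)$ and $\Psi(x)=(\sqrt d/A)\,\mathbb E\|x+\tau g\|_{\rm op}$. This function is smooth, convex and $(\sqrt d/A)$-Lipschitz. Jensen's inequality and flatness give
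$$0\le\Psi(x)-(\sqrt d/A)\|x\|_{\rm op}\le1/2.$$
By the heat equation,
$$\Delta\Psi=\tau^{-1}\partial_\tau\Psi\le\tau^{-1}(\sqrt d/A)\,\mathbb E\|g\|_{\rm op}\le2C_0^2N/A^2.$$

Let $\chi=\omega(\Psi)$, where $\omega:\mathbb R\to[0,1]$ is a fixed smooth function equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Part 1 follows. Since $\nabla^2\Psi\succeq0$ and $d\le N$, we also get
$$|\operatorname{Tr}[Q\nabla^2\chi]|+\langle\nabla\chi,Q\nabla\chi\rangle\le CN\|Q\|_{\rm op}/A^2.\tag{5}$$

Now let $x$ be in the support of $\chi$, and let $p^i_x$ be the distribution of the $i$-th outcome $y_i$. The scores $s_i=\nabla\log p^i_x(y_i)$ are independent and centered. Denote their covariances by $J_i$. Since $p^i_x\ge p^i_0/2$, equation (2) gives $J:=\sum_iJ_i\preceq2F_V$.

Let $\phi\in[0,1]$ be the probability of YES given the outcomes. Each $p^i_x$ is affine in $x$, so
$$\nabla f=\mathbb E\Big[\phi\sum_is_i\Big],\qquad\nabla^2f=\mathbb E\Big[\phi\sum_{i\ne j}s_is_j^\top\Big].$$
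By Cauchy–Schwarz, $\langle\nabla f,Q\nabla f\rangle\le\|Q^{1/2}JQ^{1/2}\|_{\rm op}$, and
$$(\operatorname{Tr}[Q\nabla^2f])^2\le\mathbb E\Big(\sum_{i\ne j}\langle s_i,Qs_j\rangle\Big)^2=2\sum_{i\ne j}\operatorname{Tr}[QJ_iQJ_j]\le2\|Q^{1/2}JQ^{1/2}\|_{\rm HS}^2.$$
Combine these bounds with (5) by the product rule, using $2|\langle\nabla\chi,Q\nabla f\rangle|\le\langle\nabla\chi,Q\nabla\chi\rangle+\langle\nabla f,Q\nabla f\rangle$. ∎

To *probe* $x\in V$, nature submits $\rho_x$ with probability $\chi(x)$ and submits $\rho_{\rm mm}$ otherwise. The probe *succeeds* if $\rho_x$ was chosen and accepted, which happens with probability $a(x)$. On the support of $\chi$, Hölder's inequality gives $\|x\|_1\ge\|x\|^2/\|x\|_{\rm op}\ge\sqrt d\|x\|^2/(2A)$. Therefore
$$\text{a successful probe with }\|x\|^2>2A\text{ produces a wrong verdict.}\tag{6}$$

### 3.2 The lower bound with leakage

In this subsection and in Section 5, $K$ is a large constant and
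$$V=\mathbb H_0,\quad A=K^2,\quad\varepsilon\le\frac1{4K^2},\quad\lambda=K^5\mu,\quad1\le\mu\le\frac d{16K^4}.\tag{7}$$
In particular, $128K^8\mu^2\le D$.

We use two elementary facts. First, for $\Sigma,Z\succeq0$, set $G=\Sigma^{1/2}Z\Sigma^{1/2}$ and $Q=\Sigma^{1/2}(\mathbb I+\lambda G)^{-1}\Sigma^{1/2}$. Then
$$Q\preceq\Sigma,\qquad\|Q^{1/2}ZQ^{1/2}\|_{\rm HS}^2=\operatorname{Tr}[G^2(\mathbb I+\lambda G)^{-2}]\le\operatorname{Tr}G/\lambda.\tag{8}$$
Second, suppose the covariance of a centered Gaussian $x$ has at least $D/2$ eigenvalues of size at least $K^3/(2D)$. Then Chebyshev's inequality gives
$$\Pr[\|x\|^2\le2A]=O(1/K).\tag{9}$$

*Proof of the lower bound in Theorem 4.* Assume (7). Define $G$ and $Q$ as in (8), with $\Sigma=(K^3/D)\mathbb I$ and $Z=F$. Then $\operatorname{Tr}G\le2K^3\mu$. Nature probes $x\sim\mathcal N(0,Q)$. The information it uses is at most
$$I(R;x)\le\mathbb E_R\,\mathrm{KL}\big(\mathcal N(0,Q)\,\|\,\mathcal N(0,\Sigma)\big)\le\tfrac12\,\mathbb E_R\log\det(\mathbb I+\lambda G)\le K^8\mu^2.$$

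Apply (4) along $sQ$ for $0\le s\le1$. Lemma 5 and (8) give $\mathbb E\,a(x)\ge a(0)-O(1/K)$ for each seed, and correctness gives $\mathbb E_R\,a(0)\ge2/3$. The eigenvalues of $\lambda G$ on its lower half are at most $4K^8\mu^2/D\le1$, so (9) applies. By (6), the verdict is wrong with probability at least $2/3-O(1/K)>1/3$.

Hence a correct scheme has $K^8\mu^2>L$ or $\mu>d/(16K^4)$. Take $\mu=n\varepsilon^2/d$, which is at least $1$ by (1), and combine this with (1). ∎

## 4 Lower bounds for memoryless testers

The lower bounds in Theorems 1 and 2 both follow from one statement.

**Theorem 6.** There is a constant $C_1$ with the following property. Let $0<\theta\le1$, let $K\ge C_1\log(e/\theta)$ be an integer, and suppose that
$$\varepsilon\le1/(4K^3),\qquad\sqrt d\le\mu\le d/(2K^6),\qquad n\le\mu d/\varepsilon^2.$$
Consider a memoryless $T$-reusable scheme for mixedness testing. If it is $\theta$-tolerant, or if $\theta^2\le\sqrt d/\mu$, then $T<K^{34}\mu^4/\theta^2$.

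For Theorem 1, take $K$ constant and $\mu=\max\{\sqrt d,n\varepsilon^2/d\}$. Theorem 6 gives $\mu=\Omega_\theta(\min\{d,T^{1/4}\})$, and (1) gives $n\varepsilon^2/d=\Omega(\mu)$. For Theorem 2, take $\mu=B\sqrt d$, $\theta^2=1/B$ and $K=\lceil C_1\log(eB)\rceil$.

### 4.1 Hard instance construction

Set
$$N=\lceil K^{12}\mu^2\rceil,\quad A=K^3,\quad\beta=KN,\quad\sigma^2=\frac{\theta^2}{KN},\quad\delta=\frac{\sigma^2}\beta,\quad M=\Big\lceil\frac{K^5}{N\delta}\Big\rceil.$$
Then $d\le N\le D$ and $K^5\le M\delta N\le2K^5$. Nature works in the subspace given by the next lemma, which is proved in Appendix A.1.

**Lemma 7.** There is a flat $N$-dimensional subspace $V$, not depending on the seed, with $\mathbb E_R\operatorname{Tr}F_V\le C\mu N$ and $\mathbb E_R\|F_V\|_{\rm HS}\le C\mu N/\sqrt d$.

Because the tester is memoryless, a probe at $y$ succeeds with the same probability $a(y)=a_R(y)$ in every round. Nature runs the following walk in $V$.

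1. Draw $m_0\sim\mathcal N(0,\sigma^2\mathbb I)$.
2. Given $m_t$, repeatedly draw $y\sim\mathcal N(m_t,\sigma^2\mathbb I)$. With probability $1/2$, keep $y$. Otherwise probe $y$, and keep it if the probe succeeds. Stop once $\beta$ points have been kept.
3. Let $z$ be the mean of the kept points. Set $m_{t+1}=z+\sqrt\delta\,\xi$, where $\xi$ is a fresh standard Gaussian.
4. After $M$ steps, choose $t\in\{1,\dots,M\}$ uniformly and probe $x=m_t+\sigma g$.

Let $P$ be the projection onto the lower half of $F_V$. It is used only in the analysis. By Markov's inequality, with probability at least $0.99$ the seed is *good*, meaning that $\operatorname{Tr}F_V\le100C\mu N$. For a good seed, $\|PF_VP\|_{\rm HS}=O(\mu\sqrt N)=O(N/K^6)$.

A drawn point $y$ is kept with probability $b(y)=(1+a(y))/2\in[1/2,1]$. For a good seed, Lemma 5 with $Q=P$ gives
$$\operatorname{Tr}[P\nabla^2\log b]=\frac{\operatorname{Tr}[P\nabla^2a]}{1+a}-\frac{\|P\nabla a\|^2}{(1+a)^2}\ge-\kappa,\qquad\kappa=O(N/K^6).\tag{10}$$

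### 4.2 The walk gains entropy

Fix a good seed. Let $\gamma_s$ be the density of $\mathcal N(0,s\mathbb I)$, and put $h=b*\gamma_{\sigma^2}$. Write $H$ for differential entropy. For a random vector $Y$ and a positive function $w$, define
$$\Phi(Y,w)=H(Y)+\mathbb E\log w(Y).$$
All such quantities below are finite, since the vectors have bounded densities and finite second moments and the functions take values in $[2^{-\beta},1]$. Put
$$\Phi_t=\Phi(m_t,h^\beta),\qquad r^2=2A,\qquad u_t=\mathbb E\,(r^2+\|m_t\|^2)^{-1/2}.$$

**Lemma 8.** $\Phi_{t+1}\ge\Phi_t+\delta N^2u_{t+1}^2/18-\delta\beta\kappa$.

*Proof.* Write $m=m_t$ and $m'=m_{t+1}$. Given $m$, the kept points are independent with density $\gamma_{\sigma^2}(y-m)b(y)/h(m)$.

For $\beta$ independent samples from $\mathcal N(m,\sigma^2\mathbb I)$, the mean is independent of the residuals $e_1,\dots,e_\beta$, and the law of the residuals does not depend on $m$. Put $W(z)=\mathbb E_e\prod_ib(z+e_i)$. It follows that $z$, given $m$, has density
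$$\gamma_\delta(z-m)\,W(z)/h(m)^\beta,$$
and that $h^\beta=W*\gamma_\delta$. We now follow the step in three stages.

*Averaging.* The formula for the conditional density gives
$$H(m,z)=\Phi(m,h^\beta)-\mathbb E\log W(z)-\mathbb E\log\gamma_\delta(z-m).$$
Gibbs' inequality gives $H(m\mid z)\le-\mathbb E\log\gamma_\delta(z-m)$. Hence $\Phi(z,W)\ge\Phi_t$.

*Noise in the range of $P$.* Let $z_1=z+\sqrt\delta P\xi$ and $W_1(y)=\mathbb E\,W(y+\sqrt\delta Pg)$. The Hessian of $\log W$ is a weighted average of $\sum_i\nabla^2\log b(z+e_i)$ plus a covariance matrix. So (10) implies $\operatorname{Tr}[P\nabla^2\log W]\ge-\beta\kappa$. By Jensen's inequality and (4),
$$\mathbb E\log W_1(z_1)\ge\mathbb E\log W(z+\sqrt{2\delta}Pg)\ge\mathbb E\log W(z)-\delta\beta\kappa.$$

The entropy gained in this stage is $H(z_1)-H(z)=I(P\xi;z_1)\ge I(P\xi;m')$. To bound it, let $v(y)=y/\sqrt{r^2+\|y\|^2}$, so that $\|v\|\le1$. If $P\xi$ and $m'$ were independent, $\langle P\xi,v(m')\rangle$ would be centered and $1$-subgaussian. The Donsker–Varadhan inequality and Gaussian integration by parts therefore give
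$$\sqrt{2I(P\xi;m')}\ge\mathbb E\langle P\xi,v(m')\rangle=\sqrt\delta\,\mathbb E\operatorname{Tr}[P\nabla v(m')]\ge\sqrt\delta\,(N/2-1)\,u_{t+1}.$$
Since $N/2-1\ge N/3$, we obtain
$$\Phi(z_1,W_1)\ge\Phi(z,W)+\delta N^2u_{t+1}^2/18-\delta\beta\kappa.$$

*The remaining noise.* Convolution with the law of $\sqrt\delta(\mathbb I-P)\xi$ takes the law of $z_1$ to that of $m'$, and takes $W_1$ to $h^\beta$. The log-sum inequality gives $\Phi_{t+1}\ge\Phi(z_1,W_1)$. ∎

**Lemma 9.** For $t\le M$, $H(m_t)-H(m_0)\le\beta/100$.

*Proof.* Let $\mathcal B$ be the centered ball of radius $2A$, which contains the support of $a$. Given $m_t$, the law of a kept point is a mixture of $\mathcal N(m_t,\sigma^2\mathbb I)$ and a law supported on $\mathcal B$. Therefore $\bar m=\mathbb E[m_{t+1}\mid m_t]$ is no farther from $\mathcal B$ than $m_t$ is.

A kept point has density at most $2\gamma_{\sigma^2}(y-m_t)$, so
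$$\mathbb E[\|m_{t+1}-\bar m\|^2\mid m_t]\le2\sigma^2N/\beta+\delta N=3\delta N.$$
The function $\operatorname{dist}(\cdot,\mathcal B)^2$ has a $2$-Lipschitz gradient. Its expectation thus grows by at most $3\delta N$ per step, and stays below $1+6K^5$. Consequently $\mathbb E\|m_t\|^2\le K^7$.

Gaussians maximize entropy for a given second moment, so $H(m_t)-H(m_0)\le\frac N2\log(K^8/\theta^2)$. This is at most $KN/100$ when $C_1$ is large. ∎

### 4.3 Proof of Theorem 6

**The final probe is far.** Fix a good seed. Lemma 9 and $1/2\le h\le1$ give $\Phi_M-\Phi_0\le\beta$. Summing Lemma 8,
$$\frac1M\sum_{t=1}^Mr^2u_t^2\le18r^2\Big(\frac\beta{M\delta N^2}+\frac{\beta\kappa}{N^2}\Big)=O(1/K).$$
We have $\Pr[\|m_t\|\le2r]\le\sqrt5\,ru_t$ and $\Pr[\|\sigma g\|>r]\le1/K$. So the final probe has $\|x\|^2>2A$ except with probability $O(K^{-1/2})\le0.01$.

**The final probe is often accepted.** Lemma 8 also gives $\Phi_t\ge\Phi_0-M\delta\beta\kappa$, and $M\delta\kappa=O(1/K)$. With Lemma 9, this yields
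$$\mathbb E\log h(m_t)\ge\mathbb E\log h(m_0)-0.02.$$
Now $2h=1+a*\gamma_{\sigma^2}$, and $s\log2\le\log(1+s)\le s$ for $s\in[0,1]$. Therefore
$$\mathbb E\,a(x)\ge\alpha_R\log2-0.02,\qquad\text{where }\alpha_R=\mathbb E\,a(\sqrt2\sigma g).$$

**The starting point is often accepted.** We claim that $\mathbb E_R\alpha_R\ge2/3-O(1/K)\ge0.65$.

Suppose the scheme is $\theta$-tolerant. By Markov's inequality and flatness, the point $y=\sqrt2\sigma g$ has $\|y\|\le\theta$ and $\chi(y)=1$, except with probability $O(1/K)$. The claim follows from correctness in the first round.

Suppose instead that $\theta^2\le\sqrt d/\mu$. Then (4), Lemma 5 with $Q=\mathbb I$, and Lemma 7 give
$$\mathbb E_R\alpha_R\ge\frac23-C\sigma^2\Big(\frac{\mu N}{\sqrt d}+\frac N{A^2}\Big)\ge\frac23-O(1/K).$$

**Counting rounds.** The expected number of probes in the walk is at most $2\beta M\le16K^{32}\mu^4/\theta^2$. Suppose $T\ge K^{34}\mu^4/\theta^2$. By Markov's inequality, the walk finishes before round $T$ except with probability $0.01$. Nature then submits $\rho_{\rm mm}$ until round $T$, in which it makes the final probe.

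We subtract $0.01$ for each of three events: a bad seed, a final probe that is not far, and an unfinished walk. By (6), verdict $T$ is wrong with probability at least $0.65\log2-0.02-0.03>1/3$. This contradicts $T$-reusability. ∎

## 5 Lower bound for testers with memory

We prove Theorem 3. Assume (7), and suppose that the scheme is $T$-reusable with $T\ge K^{18}\mu^4d$. We will reach a contradiction. With $\mu=n\varepsilon^2/d$, this shows that $\mu=\Omega(\min\{d,(T/d)^{1/4}\})$, as required.

### 5.1 Learning a short description

The next lemma uses Maurey's empirical method [Pis81] and is proved in Appendix A.2.

**Lemma 10.** For each integer $k\ge1$, there is a set $\mathcal Z$ of at most $5^{4kd}$ positive semidefinite operators on $\mathbb H_0$, each of trace at most $16\mu d^2$, with the following property. For every seed there are $Z\in\mathcal Z$ and a symmetric operator $\Xi$ such that $F\preceq Z+\Xi$ and $\|\Xi\|_{\rm HS}\le16\mu d^2/\sqrt k$.

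Take $k=\lceil K^8\mu^2\rceil$, and let $Z=Z(R)$ be the first suitable element of $\mathcal Z$. Its entropy is $O(K^8\mu^2d)$.

Nature uses the following deterministic strategy. Given the verdicts so far, let $f_Z(x)$ be the conditional probability, given also $Z$, that the tester would accept $\rho_x$ in the next round. Put
$$a_Z=\chi f_Z,\qquad\bar a=\mathbb E_Za_Z,\qquad\iota=\max_x\operatorname{Var}_Za_Z(x),$$
where $Z$ has its posterior distribution. Nature submits $\rho_x$ for a maximizer $x$ in the support of $\chi$.

By Pinsker's inequality, the verdict carries at least $2\operatorname{Var}_Zf_Z(x)\ge2\iota$ nats about $Z$. By the chain rule, there is a round $t\le T$ in which
$$\mathbb E\,\iota\le O(K^8\mu^2d/T)=O(K^{-10}\mu^{-2}).\tag{11}$$

### 5.2 Uninformative verdicts allow an error

Fix the verdicts before round $t$. Let $\Pi$ be the projection onto the lower half of $\mathbb E_ZZ$, so that $\Pi(\mathbb E_ZZ)\Pi\preceq64\mu\Pi$. Put $\Sigma_0=(K^3/D)\Pi$.

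**Lemma 11.** $\mathbb E\,\bar a(\Sigma_0^{1/2}g)\ge\bar a(0)-O(1/K+K^4\mu\sqrt\iota)$.

*Proof.* Once the tester's entire private history is fixed, its next verdict comes from a fixed decision rule. Apply Lemma 5 to that rule, use Lemma 10, and average over the private histories consistent with $Z$ and the verdicts. For every $Q\succeq0$ this gives
$$|\operatorname{Tr}[Q\nabla^2a_Z]|\le C\big(\|Q^{1/2}ZQ^{1/2}\|_{\rm HS}+D\|Q\|_{\rm op}/K^4\big).\tag{12}$$

For $\Sigma$ positive definite on the range of $\Pi$ and zero on its orthogonal complement, define
$$G_Z=\Sigma^{1/2}Z\Sigma^{1/2},\qquad B_Z=\lambda G_Z(\mathbb I+\lambda G_Z)^{-1},\qquad Q_Z=\Sigma^{1/2}(\mathbb I-B_Z)\Sigma^{1/2}.$$
Let $\Sigma_s$ solve $\dot\Sigma=-\mathbb E_ZQ_Z$, starting from $\Sigma_0$. The solution is decreasing, so by (7)
$$\mathbb E_ZB_Z\preceq\lambda\,\mathbb E_ZG_Z\preceq64\lambda\mu\Sigma_0\preceq\mathbb I/2.$$
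Thus $-\Sigma\preceq\dot\Sigma\preceq-\Sigma/2$. The solution therefore exists for all $s\ge0$ and satisfies $e^{-s}\Sigma_0\preceq\Sigma_s\preceq e^{-s/2}\Sigma_0$. In particular, $\operatorname{Tr}G_Z\le32K^3\mu e^{-s/2}$.

Put $\varphi(s)=\mathbb E\,\bar a(\Sigma_s^{1/2}g)$. Use (4) and the identity $\mathbb E_Z(a_Z-\bar a)=0$. With all Hessians evaluated at $\Sigma_s^{1/2}g$,
$$-2\varphi'(s)=\mathbb E\operatorname{Tr}[Q_Z\nabla^2\bar a]=\mathbb E\operatorname{Tr}[Q_Z\nabla^2a_Z]+\mathbb E\operatorname{Tr}[\Sigma_s^{1/2}B_Z\Sigma_s^{1/2}\nabla^2(a_Z-\bar a)].$$
By (8) and (12), the first term on the right is $O(e^{-s/4}/K)$ in absolute value. Integrating by parts twice, the second term equals
$$\mathbb E\big[(a_Z-\bar a)(\Sigma_s^{1/2}g)\cdot(\langle g,B_Zg\rangle-\operatorname{Tr}B_Z)\big].$$
By Cauchy–Schwarz, its absolute value is at most $(2\iota\,\mathbb E\|B_Z\|_{\rm HS}^2)^{1/2}$. Since $\|B_Z\|_{\rm HS}^2\le\lambda\operatorname{Tr}G_Z$, this is at most $8K^4\mu\sqrt\iota\,e^{-s/4}$.

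Integrating over $s\ge0$ and using $\varphi(s)\to\bar a(0)$ proves the lemma. ∎

Nature could submit $\rho_{\rm mm}$ in round $t$, so reusability implies that $\bar a(0)$ averages to at least $2/3$ over the earlier verdicts. Suppose that nature probes $x=\Sigma_0^{1/2}g$ in that round instead. By Lemma 11 and (11), the probe succeeds with probability at least $2/3-O(1/K)$. By (9) and (6), the verdict is wrong with probability at least $2/3-O(1/K)>1/3$. This contradiction proves Theorem 3. ∎

## 6 Upper bounds

In this section $\rho_0$ is arbitrary and $\rho=\rho_0+\varepsilon x/\sqrt d$. If $\|\rho-\rho_0\|_1>\varepsilon$, then $\|x\|>1$. It therefore suffices to accept when $\|x\|\le1/2$ and reject when $\|x\|\ge1$. For Theorem 4 we only need to accept $x=0$.

### 6.1 Preliminaries

**The fixed scheme.** Embed $\mathbb C^d$ in dimension $d'<2d$, a power of two, and measure with a maximal set of mutually unbiased bases as in [Yu21, LA24a]. The outcome distributions satisfy
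$$\|p_\rho\|_2^2\le\frac2{(d'+1)^2},\qquad\|p_\rho-p_{\rho_0}\|_2=\frac{\|\rho-\rho_0\|_{\rm HS}}{d'+1}.$$
The tester of [CDVV14] separates $\ell_2$ distance at most $\alpha$ from distance at least $2\alpha$, with probability $3/4$. It uses $O(\zeta/\alpha^2)$ samples when both distributions have $\ell_2$ norm at most $\zeta$.

This gives a $1/2$-tolerant fixed scheme with $O(d^2/\varepsilon^2)$ copies. It has no secret, so it withstands any reuse or leakage. This accounts for the $d^2$ terms in Theorems 1 and 4.

**Differential privacy.** A randomized map is $(\eta,\delta)$-private if changing one input item changes the probability of any event from $p$ to at most $e^\eta p+\delta$. We use two results.

* *Composition* [DRV10]. An adaptive sequence of $q$ mechanisms, each $(\eta_0,0)$-private with $\eta_0\le1$, is $(\eta_0\sqrt{2q\log(1/\delta)}+2q\eta_0^2,\ \delta)$-private for every $\delta\in(0,1)$.
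* *Generalization* [BNS+16, Theorem 7.2]. Let $\eta<1/3$, $\delta<\eta/4$ and $k\ge\eta^{-2}\log(4\eta/\delta)$. Suppose an $(\eta,\delta)$-private map of $k$ i.i.d. samples outputs a $[0,1]$-valued function. Then the empirical and true means of that function differ by less than $18\eta$, except with probability $\delta/\eta$.

### 6.2 Algorithm

The seed consists of $k\ge d$ independent complex Gaussian vectors $g_1,\dots,g_k\in\mathbb C^d$ with $\mathbb E\,g_jg_j^\dagger=\mathbb I$. For a suitable constant $C_2$, we have $\sum_jg_jg_j^\dagger\preceq C_2k\mathbb I$ except with probability $2e^{-k}$. In that case every copy is measured with the POVM consisting of the operators $g_jg_j^\dagger/(C_2k)$ and one remainder element. Otherwise the scheme acts arbitrarily. Put
$$p_j=g_j^\dagger\rho g_j,\qquad q_j=g_j^\dagger\rho_0g_j,\qquad z_j=g_j^\dagger xg_j.$$

Given a parameter $s>0$, let $\nu=sd/\varepsilon^2$. One *experiment* measures $\lceil2C_2k\nu\rceil$ copies and reads the first $\mathrm{Poisson}(C_2k\nu)$ outcomes. Up to an event of probability $e^{-ck\nu}$, the counts are independent variables $N_j\sim\mathrm{Poisson}(\nu p_j)$. As in [ADK15], the experiment computes
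$$Y=\sum_jY_j,\qquad Y_j=\frac{(N_j-\nu q_j)^2-N_j}{k\nu s}.$$
For a given seed and state, the Poisson moment formulas give
$$\mathbb EY_j=\frac{z_j^2}k,\qquad\operatorname{Var}Y_j=\frac{2p_j^2}{k^2s^2}+\frac{4p_jz_j^2}{k^2s}.\tag{13}$$

In the eigenbasis of $x$ or of $\rho$, the variables $z_j$ and $p_j$ are linear combinations of independent exponential variables. So if the state is independent of $g_j$ and $x\neq0$, then $\hat z_j=z_j/\|x\|$ satisfies
$$\mathbb E\hat z_j^2=1,\qquad\mathbb E\hat z_j^4\le9,\qquad\Pr[|\hat z_j|>u]+\Pr[p_j>u]\le Ce^{-cu}.\tag{14}$$
The bound for $p_j$ also holds when $x=0$.

### 6.3 Proof of the upper bound in Theorem 1

Choose a large constant $C_3$, and then a sufficiently large constant $C_4$. Set
$$\ell=\lceil C_4\log(dT)\rceil,\qquad k=d+\lceil C_3\ell^5\sqrt T\rceil,\qquad s=C_3\ell/\sqrt k.$$
Fix a smooth function $\Lambda:\mathbb R\to[1/4,3/4]$ that equals $1/4$ on $(-\infty,0.5]$ and $3/4$ on $[0.7,\infty)$.

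Each test runs $2\ell+1$ experiments. An experiment votes NO with probability $\Lambda(Y)$, and the verdict is the majority vote. This scheme is memoryless, and the number of copies per test is
$$O(\ell^2d\sqrt k/\varepsilon^2)=O\big((d^{3/2}+dT^{1/4})\log^5(dT)/\varepsilon^2\big).$$

We compare it with an *ideal tester* that is told the state. If $\|x\|\ge1$, the ideal tester says NO. Otherwise it runs the experiments with exact Poisson counts, setting $Y_j=0$ whenever $|z_j|>\ell$ or $p_j>\ell$.

**The ideal tester is private.** By (13), its terms satisfy $|\mathbb EY_j|\le\ell^2/k$ and $\mathbb EY_j^2\le7/k$. By independence and Taylor's theorem,
$$|\mathbb E\Lambda(Y)-\mathbb E\Lambda(Y-Y_j)|\le C\ell^2/k.$$
Vote probabilities lie in $[1/4,3/4]$. Each vote is therefore $(O(\ell^2/k),0)$-private as a function of $(g_1,\dots,g_k)$. Composing at most $(2\ell+1)T$ votes, the whole interaction with nature is $(\eta,e^{-\ell})$-private with $\eta=1/(400\ell^2)$.

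**The submitted states are typical.** Consider round $t$ of the ideal interaction. Replace $g_j$ by an independent copy in the tester's input. Privacy and (14) then show that the event "$|\hat z_j|>\ell$ or $p_j>\ell$" has probability at most $Ce^{-c\ell}$.

Next, apply the generalization theorem to the function $g\mapsto\min\{(g^\dagger xg)^2/(\ell^2\|x\|^2),1\}$. By (14), its true mean lies between $0.99/\ell^2$ and $1/\ell^2$. A union bound now shows that, except with probability $CkTe^{-c\ell}$, every round satisfies
$$\max_jp_j\le\ell,\qquad\max_j|z_j|\le\ell\|x\|,\qquad0.9\|x\|^2\le\frac1k\sum_jz_j^2\le1.1\|x\|^2.\tag{15}$$
The last two conditions are trivial when $x=0$.

**The real tester follows the ideal one.** Assume (15), and let $m=\frac1k\sum_jz_j^2$. By (13), the real statistic has mean $m$ and variance at most
$$\frac{2\ell^2}{ks^2}+\frac{4\ell m}{ks}\le10^{-4}(1+m)^2.$$
So $|Y-m|\le0.1(1+m)$ with probability at least $0.99$. On this event, $Y\le0.5$ if $\|x\|\le1/2$, and $Y\ge0.7$ if $\|x\|\ge1$. In both cases each vote is right with probability at least $0.74$, and the majority is right except with probability $Ce^{-c\ell}$.

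If $\|x\|<1$, then (15) ensures that the ideal tester deletes no term, so the two testers behave identically. If $\|x\|\ge1$, both say NO except with probability $Ce^{-c\ell}$.

Couple the two interactions round by round, using the same seed and the same coins for nature. Including the errors from POVM validity and Poisson truncation, all $T$ real verdicts are right except with probability $CkTe^{-c\ell}$. This is below $1/3$ when $C_4$ is large. ∎

### 6.4 Proof of the upper bound in Theorem 4

Take $k=\lceil C_3(d+L)\rceil$ and $s=C_3/\sqrt k$. Run one experiment and accept if $Y\le1/4$. This uses $O(d\sqrt{d+L}/\varepsilon^2)$ copies.

Let $m=\frac1k\sum_jz_j^2$. If $x$ is independent of the seed, then (14) and the lower-tail bound for sums of nonnegative variables give $\Pr[m<\|x\|^2/2]\le e^{-k/72}$. If $I(R;\rho)\le L$, data processing for relative entropy shows that this event has probability at most $72(L+\log2)/k\le0.01$.

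The numbers $q_j$ do not depend on nature's choice, and $\mathbb Eq_j^2\le2$. So $\|q\|_2\le15\sqrt k$ with probability at least $0.99$. On this event $\|p\|_2\le\sqrt k(15+\sqrt m)$, and (13) gives
$$\operatorname{Var}Y\le\frac{2(15+\sqrt m)^2}{ks^2}+\frac{4(15+\sqrt m)\,m}{s\sqrt k}\le10^{-4}(1+m)^2.$$
By Chebyshev's inequality, with probability at least $0.99$ we have $Y\le0.1$ when $x=0$, and $Y\ge0.35$ when $m\ge1/2$. The total error probability is below $1/3$. ∎

## A Missing proofs in the lower bounds

### A.1 Proof of Lemma 7

Let $V$ be spanned by a uniformly random orthonormal frame $v_1,\dots,v_N$ in $\mathbb H_0$.

A standard Gaussian $g\in V$ has a uniformly random direction in $\mathbb H_0$, independent of its length. A uniform unit vector in $\mathbb H_0$ has expected operator norm $O(1/\sqrt d)$. Hence $\mathbb E_V\mathbb E_g\|g\|_{\rm op}=O(\sqrt{N/d})$.

For each seed, (3) gives $\mathbb E_V\operatorname{Tr}F_V=N\operatorname{Tr}F/D\le2\mu N$. Moreover,
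$$\mathbb E\langle v_1,Fv_1\rangle^2=\frac{(\operatorname{Tr}F)^2+2\|F\|_{\rm HS}^2}{D(D+2)}=O(\mu^2),\qquad\mathbb E\langle v_1,Fv_2\rangle^2\le\frac{\|F\|_{\rm HS}^2}{D(D-1)}=O(\mu^2/d).$$
Since $N\ge d$, it follows that $\mathbb E_V\|F_V\|_{\rm HS}^2=O(\mu^2N^2/d)$.

Average these bounds over $R$. By Markov's inequality, some $V$ makes each of $\mathbb E_g\|g\|_{\rm op}$, $\mathbb E_R\operatorname{Tr}F_V$ and $\mathbb E_R\|F_V\|_{\rm HS}$ at most four times its expectation. This $V$ is flat if $C_0$ is large enough. ∎

### A.2 Proof of Lemma 10

Let $\mathcal S$ be a $1/2$-net of the unit sphere of $\mathbb C^d$ with $|\mathcal S|\le5^{2d}$. Its convex hull contains the ball of radius $1/2$. So each unit vector $\psi$ equals $2\,\mathbb Eu$ for some random $u\in\mathcal S$. With $u'$ an independent copy of $u$, every $x\in\mathbb H_0$ satisfies
$$\langle\psi|x|\psi\rangle=4\,\mathbb E\operatorname{Re}\langle u|x|u'\rangle=4\,\mathbb E\langle w,x\rangle.$$
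Here $w$ is the traceless Hermitian part of $|u'\rangle\langle u|$. It has $\|w\|\le1$ and lies in a fixed set of at most $5^{4d}$ matrices.

Draw $\psi$ as in (2), and then draw $w$. Jensen's inequality gives
$$F\preceq F':=16\mu d^2\,\mathbb E[ww^\top].$$
Let $Z$ be the average of $k$ independent samples of $16\mu d^2ww^\top$. Then $\mathbb E\|F'-Z\|_{\rm HS}^2\le(16\mu d^2)^2/k$, so some realization has the required property with $\Xi=F'-Z$. Take $\mathcal Z$ to be the set of all possible such averages. ∎
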